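\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\kFW}{k\text{-}\mathrm{FWER}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case FWER in Correlated Normal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that among any $m+1$ of $n$ jointly normal test statistics, some two have correlation at least $\rho$. We give a closed-form upper bound on the familywise error rate (FWER) of the Bonferroni procedure under this condition alone. Independent equicorrelated blocks of equal size attain the bound up to an absolute constant, whatever the values of $n$, $m$, $\rho$ and the level. The result extends to $k$-FWER. For nonnegative correlations we also find the exact limit of the worst-case FWER in a range of $m$ where it stays bounded away from zero.
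\end{abstract}

\noindent\textit{MSC:} Primary 62J15; secondary 60E15, 60G15.\\
\textit{Keywords:} Familywise error rate, Bonferroni method, Gaussian comparison, dependence.

\section{Introduction}

Test statistics computed from neighbouring genetic markers, from nearby voxels, or against a shared control group are correlated. The Bonferroni procedure remains valid in all these cases, but its familywise error rate (FWER) may lie far below the nominal level $\alpha$. One would like to read off from the correlation matrix how much of the level is left unused.

For equicorrelated normal statistics with correlation $\rho>0$, Das and Bhandari~\cite{DasB} obtained the asymptotic bound $\alpha(1-\rho)$. The FWER in fact tends to zero; see Proschan and Shaw~\cite{PS} and Dey and Bhandari~\cite{DeyB}. Datta and Dey~\cite{DD} study the opposite situation of weak dependence. For a fixed number $n$ of hypotheses, Dey~\cite{Dey} derived upper bounds from the inequalities of Kwerel~\cite{Kw} and Kounias~\cite{Ko}, and asked for analogues for $k$-FWER, a question taken up in~\cite{DeyB2}. The bounds in~\cite{Dey}, like the spanning tree bound of Hunter~\cite{Hu} and Worsley~\cite{Wo}, subtract $n-1$ pairwise probabilities from $\alpha$. If the correlations stay away from one, they tend to $\alpha$ even when the FWER tends to zero.

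Gaussian comparison theorems offer another route. Slepian's inequality~\cite{Sl} needs a lower bound on every entry of the matrix. Mulgund~\cite{Mu} recently showed that the regular simplex has the stochastically largest maximum. By conditioning on the sum of the statistics, this makes equicorrelation the worst case among matrices with a given constant row sum. That conclusion uses only the average correlation, which is nearly zero when dependence is local. Chaining~\cite{Ta,Liu} applies to every matrix, but loses a constant factor in the size of the maximum. Such a loss cannot be afforded here, since the Bonferroni cutoff is asymptotic to the maximum of independent statistics.

This paper proves a comparison in which only a constant factor in the \emph{probability} is lost, and in which the correlated pairs may be arranged in any pattern. If any $m+1$ statistics include a pair with correlation at least $\rho$, then
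\begin{equation}\label{eq:intro}
\FW\le 44\,\alpha\,\Phi\!\left(\frac{\sqrt{1-\rho}\;\Phi^{-1}(1-\alpha/n)-\Phi^{-1}(1-m/n)}{\sqrt\rho}\right).
\end{equation}
The remaining correlations may have either sign. For $m$ independent equicorrelated blocks of equal size, the reverse inequality holds with $0.46$ in place of $44$. This is a Gaussian counterpart of Tur\'an's theorem, in which disjoint cliques are extremal among graphs with a given independence number. To our knowledge no such comparison has appeared in the literature.

Section 2 fixes notation and recalls the earlier bounds. Section 3 treats the equicorrelated setup, and Section 4 contains the main results. Section 5 compares old and new bounds, and Section 6 lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}

Let $X_i\sim\mathcal N(\mu_i,1)$, $1\le i\le n$, be jointly normal with correlation matrix $R=(\rho_{ij})$, possibly singular. We test $H_{0i}:\mu_i=0$ against $\mu_i>0$. Probabilities are computed under the global null, where the error rates below are largest. Write $\phi$ and $\Phi$ for the standard normal density and c.d.f., and $\Pb=1-\Phi$.

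Fix $\alpha\in(0,1)$ and an integer $1\le k<n$. The procedure of Lehmann and Romano~\cite{LR} rejects $H_{0i}$ on the event
\[
A_i=\{X_i>x\},\qquad x=\Phi^{-1}(1-k\alpha/n).
\]
Let $\kFW(n,\alpha,R)$ be the probability that at least $k$ of the $A_i$ occur. It is at most $\alpha$ by Markov's inequality. The case $k=1$ is the Bonferroni procedure. We then write $\FW(n,\alpha,R)$, or $\FW(n,\alpha,\rho)$ if all off-diagonal entries equal $\rho$.

\begin{theorem}[Dey~\cite{Dey}, Theorems 3.1 and 4.1]\label{thm:dey}
If $R$ has nonnegative entries and row $i$ has the largest sum, then
\[
\FW(n,\alpha,R)\le\alpha-\frac{(n-1)\alpha^2}{n^2}-\frac1{2\pi}\sum_{j\ne i}\int_0^{\rho_{ij}}\frac{e^{-x^2/(1+u)}}{\sqrt{1-u^2}}\,du .
\]
\end{theorem}

The right side equals $\alpha-\sum_{j\neq i}\PP(A_i\cap A_j)$. Our bounds depend instead on a single number $z$. For $\rho\in(0,1)$ and real $m$ with $1\le m<n/k$, put
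\begin{equation}\label{eq:z}
\sigma=\sqrt{1-\rho},\qquad a=\Phi^{-1}(1-km/n),\qquad z=\frac{a-\sigma x}{\sqrt\rho}.
\end{equation}
Table~\ref{tab:sum} locates the old and new results.

\begin{table}[ht]
\centering
\caption{Earlier and present results}\label{tab:sum}
\begin{tabular}{lll}
\hline
Setup & Earlier work & This paper\\ \hline
Equicorrelated, finite $n$ & Theorem~\ref{thm:dey} & Theorem~\ref{thm:equi}\\
General, finite $n$ & Theorem~\ref{thm:dey}, \cite{Hu,Wo,DeyB2,Mu} & Theorem~\ref{thm:main}, Corollary~\ref{cor:sharp}\\
Asymptotic & \cite{DasB,DeyB,PS} & Theorem~\ref{thm:limit}, Corollary~\ref{cor:rms}\\ \hline
\end{tabular}
\end{table}

\section{Bounds on FWER in Equicorrelated Non-asymptotic Setup}

We first identify the benchmark that a general bound should meet.

\begin{theorem}\label{thm:equi}
Let $n\ge2$ and $\alpha,\rho\in(0,1)$, and take $k=m=1$ in \eqref{eq:z}. Then
\[
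(1-e^{-1})\,\alpha\Pb(z)\le \FW(n,\alpha,\rho)\le(1+\sigma)\,\alpha\Pb(z).
\]
\end{theorem}

The proof combines two known devices: the conditional union bound of coding theory~\cite{PPV} and Willink's estimate~\cite{Wi} of bivariate normal tails.

If $m$ divides $n$, let $B_{n,m,\rho}$ be the correlation matrix of $m$ independent blocks of size $n/m$, each equicorrelated with correlation $\rho$.

\begin{corollary}\label{cor:block}
If $m<n$ divides $n$, then with $k=1$ in \eqref{eq:z},
\[
0.46\,\alpha\Pb(z)\le\FW(n,\alpha,B_{n,m,\rho})\le(1+\sigma)\,\alpha\Pb(z).
\]
\end{corollary}

\section{Bounds on FWER in General Setup}

The results of Section 3 rest on a common factor in each block. A general matrix has neither blocks nor factors. We measure its dependence by
\[
\cE_R(\beta)=\min_w\sum_{i,j}w_iw_j\,e^{\beta\rho_{ij}},
\]
where $w$ runs over probability vectors. Exponential moments of the covariance are also central in Kahane's theory of multiplicative chaos; see~\cite[Section 1.5]{Sh}. We call $R$ \emph{$(m,\rho)$-correlated} if
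\begin{equation}\label{eq:hyp}
\cE_R(\beta)\ge e^{\beta\rho}/m\qquad\text{for all }\beta>0 .
\end{equation}

\begin{lemma}\label{lem:suff}
Each of the following implies that $R$ is $(m,\rho)$-correlated.
\begin{enumerate}
\item[(a)] $m$ is an integer, and among any $m+1$ statistics some two have correlation at least $\rho$.
\item[(b)] The rows of $R$ are rearrangements of one another, and each has at least $n/m$ entries that are at least $\rho$.
\item[(c)] $m=1$, and all entries of some row are at least $\sqrt\rho$.
\end{enumerate}
\end{lemma}

For every $R$ and $\rho$, condition (a) holds with $m$ equal to the largest number of statistics whose pairwise correlations are all below $\rho$. So the following bound, our main result, can be optimized over $\rho$ for any given matrix.

\begin{theorem}\label{thm:main}
Let $\alpha,\rho\in(0,1)$ and $1\le m<n/k$, and let $R$ be $(m,\rho)$-correlated. If $z\ge2$, then
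\begin{equation}\label{eq:main}
\kFW(n,\alpha,R)\le2\alpha\,\Pb\bigl(\sqrt{z^2-4}\,\bigr).
\end{equation}
For every value of $z$, we have $\kFW(n,\alpha,R)\le44\,\alpha\Pb(z)$.
\end{theorem}

\begin{remark}\label{rem:sub}
The proof uses \eqref{eq:hyp} only at $\beta=a(x-\sigma a)/(2\sigma\rho)$. It also needs only that the number of statistics is at most $n$. Hence the same bounds, with the same $x$ and $z$, hold for the rejections within any subfamily whose correlation matrix is $(m,\rho)$-correlated.
\end{remark}

The theorem is sharp in all five parameters at once.

\begin{corollary}\label{cor:sharp}
Let $m$ be an integer such that $km<n$ and $km$ divides $n$. Then
\[
0.46\,\alpha\Pb(z)\le\sup_R\,\kFW(n,\alpha,R)\le44\,\alpha\Pb(z),
\]
where $R$ ranges over the matrices satisfying Lemma~\ref{lem:suff}(a). Each such matrix satisfies
\begin{equation}\label{eq:comp}
\FW(n,\alpha,R)\le96\,\FW(n,\alpha,B_{n,m,\rho}).
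\end{equation}
\end{corollary}

For example, let $k=1$, fix $\alpha$, $\rho$ and $0\le\kappa<\rho$, and let $m\asymp n^\kappa$. Put $\gamma=\sqrt{1-\kappa}$. Inserting the usual expansion of normal quantiles in \eqref{eq:z} shows that the worst-case FWER has exact order
\begin{equation}\label{eq:rate}
n^{-(\gamma-\sigma)^2/\rho}\,(\log n)^{(\gamma-\sigma)(1/\gamma-\sigma)/(2\rho)-1/2}.
\end{equation}
The decay stops as $m$ approaches $n^\rho$. In that range the block model is the worst case asymptotically, with no loss of a constant.

\begin{theorem}\label{thm:limit}
Fix $\alpha,\rho\in(0,1)$ and $z_0>0$. Let the integers $m=m_n$ satisfy
\[
\log m=\rho\log n-\bigl(z_0+o(1)\bigr)\sqrt{2\rho(1-\rho)\log n}.
\]
Then, with the supremum over matrices that have nonnegative entries and satisfy Lemma~\ref{lem:suff}(a),
\[
\lim_{n\to\infty}\,\sup_R\,\FW(n,\alpha,R)=1-\exp\{-\alpha\Pb(z_0)\}.
\]
\end{theorem}

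Finally, Theorem~\ref{thm:main} extends the bound $\alpha(1-\rho)$ of~\cite{DasB} to all correlation matrices. The place of $\rho$ is taken by the root mean square correlation, the summary advocated by Efron~\cite{Ef}.

\begin{corollary}\label{cor:rms}
Let $n\ge3$ and $r=(n^{-2}\sum_{i,j}\rho_{ij}^2)^{1/2}$. For $\delta\in(0,1)$, let $z_\delta$ be the value of $z$ at $(k,m,\rho)=(1,2,\delta)$. Then
\[
\FW(n,\alpha,R)\le\alpha\bigl\{1-r+\delta+44\,\Pb(z_\delta)\bigr\}.
\]
In particular, for fixed $\alpha$ and uniformly in $R$, $\FW(n,\alpha,R)\le\alpha(1-r)+O(\log\log n/\log n)$.
\end{corollary}

If a fraction $r$ of the statistics coincide and the rest are independent, the FWER tends to $1-e^{-\alpha(1-r)}$. So no coefficient smaller than $1-r$ works for all $\alpha$.

\section{Comparison with Earlier Bounds}

Theorem~\ref{thm:dey} and the Hunter--Worsley bound are both at least $\alpha\{1-\max_{i\ne j}\PP(A_j\mid A_i)\}$. This tends to $\alpha$ if the off-diagonal entries are bounded away from one. For such matrices, in the setting of \eqref{eq:rate}, Theorem~\ref{thm:main} improves on both by a power of $n$.

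One could also exploit condition (a) by a covering argument. A maximal set of statistics with pairwise correlations below $\rho$ has at most $m$ members, and every statistic has correlation at least $\rho$ with one of them. Conditioning on these members provides factors with loading $\rho$, whereas the block model has loading $\sqrt\rho$. This gives decay for $\kappa<\rho^2$ rather than for $\kappa<\rho$, and with a smaller exponent.

Table~\ref{tab:num} evaluates the formulas of Theorem~\ref{thm:equi} at parameter values used in~\cite{Dey}; no simulation is involved. The pairwise bounds can still be the smaller ones when $n$ or $\rho$ is small. In particular, Theorem~\ref{thm:main} improves on $\alpha$ only for $z>2$. In practice one should take the minimum of the available bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $\FW(n,0.05,\rho)$}\label{tab:num}
\begin{tabular}{llccc}
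\hline
$n$ & & $\rho=0.5$ & $\rho=0.7$ & $\rho=0.9$\\ \hline
100 & Closed-form bound reported in \cite{Dey} & .0462 & .0457 & .0452\\
 & Theorem~\ref{thm:equi}, upper & .0428 & .0206 & .0058\\
 & Theorem~\ref{thm:equi}, lower & .0158 & .0083 & .0027\\ \hline
500 & Closed-form bound reported in \cite{Dey} & .0471 & .0469 & .0467\\
 & Theorem~\ref{thm:equi}, upper & .0310 & .0122 & .0024\\
 & Theorem~\ref{thm:equi}, lower & .0114 & .0049 & .0011\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Given the largest number of statistics with pairwise correlations below $\rho$, the worst-case FWER and $k$-FWER are now determined up to an absolute constant. The proof replaces the missing common factors by convex functions of the data. These are rarely large, but each is very likely to be large once the corresponding hypothesis is rejected.

Three questions remain. We have not optimized the constants, and we do not know whether \eqref{eq:comp} holds with constant $1$ for nonnegative correlations. We have proved Theorem~\ref{thm:limit} only for $z_0>0$. Lastly, it would be useful to have a comparison up to a constant factor with nested blocks, when condition (a) is known at several values of $\rho$.

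\appendix
\section{Appendix}

Write $X_i=\ip{v_i}{G}$, where $G$ is standard normal in $\RR^d$, $d\ge2$, and the unit vectors $v_i$ satisfy $\ip{v_i}{v_j}=\rho_{ij}$. Put $t=(x-\sigma a)/\sqrt\rho$. Since $x>a$, direct calculation gives
\begin{equation}\label{eq:id}
t>z,\qquad a\sqrt\rho=z+\sigma t,\qquad x\sqrt\rho=t+\sigma z,\qquad x^2+z^2=a^2+t^2 .
\end{equation}

The hazard function $h=\phi/\Pb$ is increasing. For $u>0$ we have $u/h(u)=\int_0^\infty e^{-s-s^2/(2u^2)}ds$, so $h(u)/u$ is decreasing and exceeds $1$. Let $\psi(u)=\Pb(\sqrt u)$. Then $-(\log\psi)'(u)=h(\sqrt u)/(2\sqrt u)$ is decreasing and exceeds $1/2$. Therefore, for $u,c\ge0$,
\begin{equation}\label{eq:psi}
\psi(u+2c)\le e^{-c}\psi(u),\qquad \frac{\psi(u)}{\psi(u+4)}\le\frac{\psi(0)}{\psi(4)}<22 .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:equi} and Corollary~\ref{cor:block}}\label{sec:equi}

Write $X_i=\sqrt\rho Z+\sigma U_i$ with independent standard normal $Z,U_1,\dots,U_n$, and let $p(Z)=\PP(A_1\mid Z)$. The FWER is the mean of $1-(1-p(Z))^n$. This variable lies between $1-e^{-1}$ and $1$ times
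\[
\min\{1,np(Z)\}=n\,\PP(X_1>x,\ U_1>a\mid Z).
\]
The last expression has mean $\alpha Q$, where $Q=\EE[q(X_1)\mid X_1>x]$ and $q(y)=\Pb((a-\sigma y)/\sqrt\rho)$. As $q$ is increasing, $Q\ge q(x)=\Pb(z)$.

For the same reason $X_1$ and $q(X_1)$ have nonnegative covariance given $X_1>x$. Integrating by parts,
\[
\phi(x)Q\le\int_x^\infty y\phi(y)q(y)\,dy=\phi(x)\Pb(z)+\sigma\phi(a)\Pb(t).
\]
By \eqref{eq:id}, $\phi(a)\Pb(t)/\phi(x)=\phi(z)/h(t)\le\Pb(z)$. So $Q\le(1+\sigma)\Pb(z)$, which proves the theorem.

For the corollary, a given block contains a rejection with probability $F=\FW(n/m,\alpha/m,\rho)$. The theorem applies to $F$ with the same $x$, $a$ and $z$. Now use $1-e^{-mF}\le1-(1-F)^m\le mF$, together with $1-\exp\{-(1-e^{-1})u\}\ge0.46u$ for $0\le u\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:suff}}

(a) The theorem of Motzkin and Straus~\cite{MS} states that if a graph has adjacency matrix $A$ and independence number $m_0$, then the minimum of $w^\top(I+A)w$ over probability vectors is $1/m_0$. Join $i\neq j$ when $\rho_{ij}\ge\rho$. Then $m_0\le m$ and $e^{\beta\rho_{ij}}\ge e^{\beta\rho}(I+A)_{ij}$.

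(b) The matrix $(e^{\beta\rho_{ij}})$ is positive semidefinite by the Schur product theorem, and it has constant row sums. Hence the uniform vector is a minimizer, and $\cE_R(\beta)=n^{-1}\sum_je^{\beta\rho_{1j}}\ge e^{\beta\rho}/m$.

(c) If the row is the $i$th, then $\sum_{j,l}w_jw_l\rho_{jl}=|\sum_jw_jv_j|^2\ge(\sum_jw_j\rho_{ij})^2\ge\rho$. Apply Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas. The first two bound upper tails of convex functions, and the third will bound a lower tail.

\begin{lemma}[Gozlan, Madiman, Roberto and Samson~\cite{GMRS}, Theorem 1.4; independently van Handel]\label{lem:gmrs}
If $g:\RR^d\to\RR$ is convex and $\EE e^{g(G)}=1$, then $\PP(g(G)\ge u)\le\Pb(\sqrt{2u})$ for all $u\ge0$.
\end{lemma}

\begin{lemma}\label{lem:steep}
Let $H(y)=\sum_\omega c_\omega e^{\ip{\xi_\omega}{y}-|\xi_\omega|^2/2}$ be a finite sum with $c_\omega\ge0$ and $|\xi_\omega|\le L$. Let each of $H_1,\dots,H_n$ be a nonzero sum of some of its terms, and suppose $|\nabla\log H_i|\ge\eta>0$ everywhere. Then for $T>0$,
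\[
\PP\Bigl(\max_iH_i(G)>T\Bigr)\le\frac{L\,\EE H(G)}{\sqrt{2\pi}\,\eta^2\,T}.
\]
\end{lemma}

\begin{proof}
The function $g=\max_i\log H_i$ is convex. Suppose it is differentiable at $y$ and that $i$ attains the maximum there. Then $\nabla g(y)=\nabla\log H_i(y)$, so at $y$
\[
\eta^2\le|\nabla g|^2=e^{-g}\ip{\nabla H_i}{\nabla g}\le\sum_\omega c_\omega e^{\ip{\xi_\omega}{y}-|\xi_\omega|^2/2}\,e^{-g}\ip{\xi_\omega}{\nabla g}_+ .
\]
Integrating over $\{g>\log T\}$ gives
\[
\eta^2\,\PP(g(G)>\log T)\le\sum_\omega c_\omega\,\EE\Bigl[\bigl(e^{-g}\ip{\xi_\omega}{\nabla g}_+\mathbf 1_{\{g>\log T\}}\bigr)(G+\xi_\omega)\Bigr].
\]
For $\xi_\omega\ne0$, integrate first along lines parallel to $\xi_\omega$. On such a line the normal density is at most $(2\pi)^{-1/2}$. By convexity the derivative $g'$ along the line is positive on a single interval, so $\int e^{-g}(g')_+\mathbf 1_{\{g>\log T\}}\le1/T$. Each expectation is thus at most $L/(\sqrt{2\pi}\,T)$. Finally $\sum_\omega c_\omega=\EE H(G)$.
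\end{proof}

\begin{lemma}\label{lem:iso}
Let $\theta,T>0$, let $C\subset\RR^d$ be closed, and let $f\ge0$ be continuous with
\[
f(y+u)^2\le T\,e^{|u|^2/(1+\theta)}\qquad(y\in C,\ u\in\RR^d).
\]
Let $v$ be a unit vector and $\lambda,s\in\RR$. If $\PP(G\in C\mid\ip vG=s)=\Pb(\zeta)>0$, then
\[
\EE f(G+\lambda v)\le\sqrt T\,\Bigl(1+\frac1\theta\Bigr)\exp\Bigl\{\frac{\zeta_+^2+(\lambda-s)^2}{2\theta}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $G=Zv+G'$ with $G'\in v^\perp$. Let $C'=\{y\in v^\perp:sv+y\in C\}$, and let $\Delta$ be the distance from $G'$ to $C'$. Then $Z$ and $\Delta$ are independent, and
\[
f(G+\lambda v)\le\sqrt T\exp\Bigl\{\frac{(Z+\lambda-s)^2+\Delta^2}{2(1+\theta)}\Bigr\}.
\]
The set $C'$ has Gaussian measure $\Phi(-\zeta)$. The Gaussian isoperimetric inequality~\cite{Bo} says that $\PP(\Delta\le u)\ge\Phi(u-\zeta)$ for $u\ge0$. So $\Delta$ is stochastically smaller than $|Z+\zeta_+|$. It remains to apply twice the identity
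\[
\EE\exp\Bigl\{\frac{(Z+c)^2}{2(1+\theta)}\Bigr\}=\Bigl(1+\frac1\theta\Bigr)^{1/2}e^{c^2/(2\theta)}.\qedhere
\]
\end{proof}

We turn to the theorem. Steps 1 and 2 assume only $z>0$, as they are needed again later.

\medskip\noindent\textbf{Step 1. Construction.}
Since $a>\sigma x>\sigma a$, we have $a>0$ and $1<x/a<1/\sigma$. From $m=\alpha\Pb(a)/\Pb(x)$ and \eqref{eq:id},
\begin{equation}\label{eq:m}
me^{-t^2/2}=\alpha\frac{h(x)}{h(a)}e^{-z^2/2}\le\alpha\frac xa\,e^{-z^2/2}\le\frac\alpha\sigma\,e^{-z^2/2}.
\end{equation}
Set
\[
\lambda=\frac a\sigma,\qquad b=\frac t{2\sqrt\rho},\qquad\theta=\frac{2z}{\sigma t},\qquad\beta=\lambda b .
\]
By \eqref{eq:z} and \eqref{eq:id},
\begin{equation}\label{eq:par}
\beta=(2+\theta)b^2,\qquad\beta\rho=\frac{t^2}2+\frac{tz}{2\sigma},\qquad\lambda-x=\frac{z\sqrt\rho}\sigma .
\end{equation}
Let $w$ attain $\cE=\cE_R(\beta)$. Moving $w$ towards the $i$th coordinate vector cannot decrease the quadratic form, so
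\begin{equation}\label{eq:kkt}
\sum_jw_je^{\beta\rho_{ij}}\ge\cE\qquad\text{for every }i.
\end{equation}
Define $\rho_*$ by $e^{\beta\rho_*}=\cE/(1+2\theta)$, and let $N_i=\{j:\rho_{ij}\ge\rho_*\}$. Since $z<t$, we have $1+2\theta\le5/\sigma$. Hence \eqref{eq:hyp}, \eqref{eq:m} and \eqref{eq:par} give
\begin{equation}\label{eq:star}
\beta\rho_*\ge\frac{tz}{2\sigma}+\frac{z^2}2-\log\frac5{\sigma^2}.
\end{equation}
With $e_j(y)=\exp\{b\ip{v_j}y-b^2/2\}$, put
\[
f_i=\sum_{j\in N_i}w_je_j,\qquad H_i=\sum_{j,l\in N_i}w_jw_l\,e^{(1+\theta)b^2\rho_{jl}}\,e_je_l .
\]
Let $H$ be the same double sum over all $j,l$. Then $H_i\le H$, and $\EE H(G)=\cE$ by \eqref{eq:par}, because $\EE\,e_j(G)e_l(G)=e^{b^2\rho_{jl}}$. The indices outside $N_i$ contribute at most $\cE/(1+2\theta)$ to the sum in \eqref{eq:kkt}. Therefore
\begin{equation}\label{eq:pot}
\EE f_i(G+\lambda v_i)=\sum_{j\in N_i}w_je^{\beta\rho_{ij}}\ge\frac{\cE}{1+1/(2\theta)} .
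\end{equation}
In particular $H_i$ is nonzero. Finally, define
\[
T=\Bigl(1+\frac1\theta\Bigr)\frac{\cE\,e^{t^2/2}}m,\qquad D=\Bigl\{y:\max_iH_i(y)>T\Bigr\},\qquad q_i(s)=\PP(H_i(G)\le T\mid X_i=s).
\]

\medskip\noindent\textbf{Step 2. A large $X_i$ makes $H_i$ large.}
The kernel $e^{\ip\cdot\cdot}$ is positive semidefinite. The Cauchy--Schwarz inequality for it reads
\[
\Bigl(\sum_jc_je^{\ip{\xi_j}{\xi}}\Bigr)^2\le e^{|\xi|^2}\sum_{j,l}c_jc_le^{\ip{\xi_j}{\xi_l}},
\]
which is Bargmann's pointwise estimate~\cite{Ba}. Take $c_j=w_je_j(y)$ for $j\in N_i$, $\xi_j=b\sqrt{1+\theta}\,v_j$ and $\xi=u/\sqrt{1+\theta}$. This yields
\[
f_i(y+u)^2\le H_i(y)\,e^{|u|^2/(1+\theta)} .
\]
So Lemma~\ref{lem:iso} applies to $f_i$ with $C=\{H_i\le T\}$ and $v=v_i$. If $q_i(s)=\Pb(\zeta)>0$, comparison with \eqref{eq:pot} gives
\[
\zeta_+^2+(\lambda-s)^2\ge\theta\Bigl\{\log(m\cE)-\frac{t^2}2\Bigr\}-c(\theta)\ge\frac{z^2}{\sigma^2}-c(\theta).
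\]
The last step uses \eqref{eq:hyp} and \eqref{eq:par}, and
\[
c(\theta)=3\theta\log\Bigl(1+\frac1\theta\Bigr)+2\theta\log\Bigl(1+\frac1{2\theta}\Bigr)<4 .
\]
Thus, whenever the argument of $\psi$ is positive,
\begin{equation}\label{eq:q}
q_i(s)\le\psi\Bigl(\frac{z^2}{\sigma^2}-(\lambda-s)^2-c(\theta)\Bigr).
\end{equation}
At $s=x$ the argument equals $z^2-c(\theta)$. Moreover, if $\rho_*\ge0$, every term of $H_i$ is nondecreasing in the direction $v_i$, and so $q_i$ is nonincreasing.

\medskip\noindent\textbf{Step 3. Rejections outside $D$.}
Now let $z\ge2$, so that $tz\ge4$. The tangent inequality $\log u\le\log3-1+u/3$ gives
\[
\log\frac5{\sigma^2}\le2+\frac2{3\sigma}\le\frac{z^2}2+\frac{tz}{6\sigma}.
\]
By \eqref{eq:star}, $\beta\rho_*\ge tz/(3\sigma)$, that is,
\begin{equation}\label{eq:star2}
\rho_*\ge\frac{2z\sqrt\rho}{3a}>0 .
\end{equation}
Step 2 now shows that $q_i(s)\le\psi(z^2-4)$ for all $s\ge x$. Markov's inequality for the number of rejections yields
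\begin{equation}\label{eq:split}
\kFW(n,\alpha,R)\le\PP(G\in D)+\frac1k\sum_i\PP(A_i,\ H_i(G)\le T)\le\PP(G\in D)+\alpha\psi(z^2-4).
\end{equation}

\medskip\noindent\textbf{Step 4. The probability of $D$.}
We show that $\PP(G\in D)\le\alpha\psi(z^2-4)$.

\smallskip\noindent\underline{Case 1. $\sigma\ge e^{-2}$.}
The function $\log(H/\cE)$ is convex. By \eqref{eq:m}, $2\log(T/\cE)\ge z^2-4+2\log(1/\alpha)$. Since $D\subset\{H>T\}$, the claim follows from Lemma~\ref{lem:gmrs} and \eqref{eq:psi}.

\smallskip\noindent\underline{Case 2. $\sigma<e^{-2}$.}
The exponent vectors of $H$ are $b(v_j+v_l)$, of length at most $2b$. The gradient of $\log H_i$ is a convex combination of those with $j,l\in N_i$, so its component along $v_i$ is at least $2b\rho_*$. Lemma~\ref{lem:steep} gives
\[
\PP(G\in D)\le\frac{\cE}{\sqrt{2\pi}\,T}\cdot\frac1{2b\rho_*^2}=m\phi(t)\cdot\frac\theta{1+\theta}\cdot\frac{\sqrt\rho}{t\rho_*^2}.
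\]
By \eqref{eq:id}, $\theta/(1+\theta)\le2z/(a\sqrt\rho)$ and $x\sqrt\rho/t\le1+\sigma$. Together with \eqref{eq:m} and \eqref{eq:star2}, these give
\[
\PP(G\in D)\le\frac{9(1+\sigma)}{2\rho^{3/2}}\,\alpha\frac{\phi(z)}z\le5.3\,\alpha\frac{\phi(z)}z .
\]
For $z\ge2$, Mills' inequality gives $\phi(z)/z\le(1+z^{-2})\Pb(z)\le1.25\,\Pb(z)$. Hence $\PP(G\in D)\le e^2\alpha\Pb(z)$, which is at most $\alpha\psi(z^2-4)$ by \eqref{eq:psi}.

\smallskip
With \eqref{eq:split} this proves \eqref{eq:main}. The bound $44\alpha\Pb(z)$ follows from \eqref{eq:psi} when $z\ge2$. When $z<2$ it exceeds $\alpha$, because $44\,\Pb(2)>1$. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

The upper bound follows from Lemma~\ref{lem:suff} and Theorem~\ref{thm:main}. For the lower bound, take $n/k$ statistics with matrix $B_{n/k,m,\rho}$ and repeat each of them $k$ times. Condition (a) holds by the pigeonhole principle. The $k$-FWER equals $\FW(n/k,\alpha,B_{n/k,m,\rho})$, and Corollary~\ref{cor:block} applies with the same $x$, $a$ and $z$. Taking $k=1$ gives \eqref{eq:comp}, since $44/0.46<96$. \qed

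\subsection{Proof of Theorem~\ref{thm:limit}}

Here $k=1$, $x=\sqrt{2\log n}+o(1)$ and $a=\sigma\sqrt{2\log n}+z_0\sqrt\rho+o(1)$. So $z\to z_0$ and $t\to\infty$.

\medskip\noindent\textbf{Upper bound.}
Use Steps 1 and 2 above; all estimates below are uniform in $R$ and $i$. We have $\theta\to0$ and $c(\theta)\to0$. By \eqref{eq:star}, $\rho_*>0$ for large $n$. Markov's inequality and \eqref{eq:m} give $\PP(G\in D)\le\cE/T\le\alpha\theta/\sigma\to0$. Since $\lambda-x$ is bounded, \eqref{eq:q} and the monotonicity of $q_i$ give
\begin{equation}\label{eq:qlim}
q_i(s)\le\Pb(z_0)+o(1)\qquad\text{uniformly for }s\ge x-x^{-1/4}.
\end{equation}

Write $G=\sqrt{1-\varepsilon}\,G_0+\sqrt\varepsilon\,G_1$, with $G_0,G_1$ independent standard normal vectors and $\varepsilon=x^{-3/2}$. Put
\[
Y_i=\ip{v_i}{G_0},\qquad p_i=\PP(A_i\mid G_0)=\Pb\Bigl(\frac{x-\sqrt{1-\varepsilon}\,Y_i}{\sqrt\varepsilon}\Bigr).
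\]
Fix $\eta\in(0,1)$ and let $E_i=\{Y_i\ge x-x^{-1/4},\ p_i\le\eta\}$. We can write $Y_i=\sqrt{1-\varepsilon}\,X_i+\sqrt\varepsilon\,W_i$ with $W_i$ standard normal and independent of $X_i$. Given $A_i$, we have $X_i=x+O_P(1/x)$. Hence $Y_i=x+O_P(x^{-1/2})$ and $p_i=\Pb(x^{1/4}+O_P(1))$. It follows that $\sum_i\PP(A_i\cap E_i^c)=o(1)$.

Let $p_i'=p_i$ on $E_i\cap\{G_0\notin D\}$, and $p_i'=0$ elsewhere. Both $p_i$ and $E_i$ depend on $G_0$ only through $Y_i$. So \eqref{eq:qlim} gives $\sum_i\EE p_i'\le\alpha\Pb(z_0)+o(1)$.

Given $G_0$, the $X_i$ are normal with nonnegative correlations. By Slepian's inequality~\cite{Sl}, the conditional probability that all members of a subfamily are at most $x$ is at least the product of their individual probabilities. Apply this to the subfamily $\{i:p_i'>0\}$. Then use $1-p_i'\ge e^{-p_i'/(1-\eta)}$ and Jensen's inequality:
\begin{align*}
\FW(n,\alpha,R)&\le\PP(G_0\in D)+\sum_i\PP(A_i\cap E_i^c)+1-\EE\prod_i(1-p_i')\\
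&\le1-\exp\Bigl\{-\frac{\alpha\Pb(z_0)}{1-\eta}\Bigr\}+o(1).
\end{align*}
Let $n\to\infty$ and then $\eta\to0$.

\medskip\noindent\textbf{Lower bound.}
Take $m$ independent equicorrelated blocks, each with at least $\ell=\lfloor n/m\rfloor$ members. Note that $m\ell/n\to1$. In the notation of Section~\ref{sec:equi}, a block contains a rejection with probability at least
\[
F=\EE\bigl[1-e^{-\ell p(Z)}\bigr]=\frac{\ell\alpha}n\,\EE\Bigl[\frac{1-e^{-\ell p(Z)}}{\ell p(Z)}\Bigm|A_1\Bigr].
\]
Here $p(Z)=\Pb(V)$ with $V=U_1-(X_1-x)/\sigma$. Also $U_1=\sigma X_1+\sqrt\rho\,W$ with $W$ standard normal and independent of $X_1$. Given $A_1$, therefore, $V-a=\sqrt\rho\,(W-z_0)+o_P(1)$. On $\{V>a\}$ we have $\ell p(Z)\le\Pb(V)/\Pb(a)\le e^{-a(V-a)}$, and $a\to\infty$. Hence $\liminf mF\ge\alpha\Pb(z_0)$. The FWER is at least $1-e^{-mF}$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rms}}

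The matrix $\Sigma=n^{-1}\sum_iv_iv_i^\top$ has Frobenius norm $r$. The numbers $v_i^\top\Sigma v_i$ lie in $[0,r]$ and have average $r^2$. So $S=\{i:v_i^\top\Sigma v_i\ge\delta r\}$ has at least $(r-\delta)n$ members. For a probability vector $w$ on $S$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}w_iw_j\rho_{ij}^2=\Bigl\|\sum_iw_iv_iv_i^\top\Bigr\|_F^2\ge\frac1{r^2}\Bigl(\sum_iw_i\,v_i^\top\Sigma v_i\Bigr)^2\ge\delta^2 .
\]
The matrix $(\sinh\beta\rho_{ij})$ is positive semidefinite, and $u\mapsto\cosh(\beta\sqrt u)$ is convex and increasing. Therefore
\[
\sum_{i,j}w_iw_je^{\beta\rho_{ij}}\ge\cosh(\beta\delta)\ge e^{\beta\delta}/2 .
\]
The subfamily $S$, if nonempty, is thus $(2,\delta)$-correlated. Apply Remark~\ref{rem:sub} to $S$ and the union bound to its complement. This proves the first claim.

For fixed $\alpha$ we have $x-a=O(1/x)$, and $z_\delta\ge x\sqrt\delta/2-(x-a)/\sqrt\delta$. With $\delta=5\log\log n/\log n$ this gives $z_\delta\to\infty$ and $z_\delta^2/2\ge(5/4-o(1))\log\log n$. Hence $\Pb(z_\delta)=O(1/\log n)$, and the second claim follows. \qed

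\end{document}
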